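# Optimal Convergence Rates with Inexact Projections on Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inexact projected gradient methods of Birgin, Martínez and Raydan accept any feasible point that achieves a fraction $\eta$ of the optimal decrease in the projection subproblem. We determine how fast a deterministic method can converge, in the worst case over all dimensions, if it reaches the feasible set only through such projections. For smooth strongly convex functions with condition number $\kappa>1$, when computations with the objective are free, the optimal linear rate per projection is exactly

$$r=\frac{\chi\sqrt\kappa-1}{\chi\sqrt\kappa+1},\qquad \chi=\frac{1+\sqrt{1-\eta}}{1-\sqrt{1-\eta}} .$$

The lower bound holds for a known quadratic on an unknown subspace. For $\eta<1$, a corrected Peaceman–Rachford iteration attains the rate on every closed convex set. A variant that uses only gradients needs $O(\eta^{-1}\sqrt\kappa)$ inexact projections per digit, with no further logarithmic factor. For small $\varepsilon$, the optimal number of projections is of order $\eta^{-1}\varepsilon^{-1/2}$ for smooth convex minimization, and of order $\eta^{-1}\varepsilon^{-2}$ for finding $\varepsilon$-stationary points of smooth nonconvex functions.

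**Key words:** Convex constraints, inexact projection, oracle complexity, lower bounds, acceleration.

**AMS Subject Classification:** 65K05, 68Q25, 90C25, 90C26, 90C60.

## 1 Introduction

This paper is about the cost of solving

$$\text{Minimize } f(x)\quad\text{subject to}\quad x\in\Omega \tag{1}$$

when projections onto the closed convex set $\Omega\subset\mathbb R^n$ are available only approximately. The function $f:\mathbb R^n\to\mathbb R$ is always $L$-smooth, that is, $\nabla f$ is $L$-Lipschitz. If $f$ is also $\mu$-strongly convex, we write $\kappa=L/\mu$.

Birgin, Martínez and Raydan [3] proposed the following notion of approximation. At $x_k\in\Omega$, let $Q_k(d)=\frac12d^TB_kd+\nabla f(x_k)^Td$. A direction $d_k$ is accepted if $x_k+d_k\in\Omega$ and

$$Q_k(d_k)\le\eta\,\min\{Q_k(d)\mid x_k+d\in\Omega\}, \tag{2}$$

where $\eta\in(0,1]$ is fixed. In their Inexact Spectral Projected Gradient method $B_k$ is a multiple of the identity, so the subproblem is a Euclidean projection. They proved that, on a bounded level set, limit points are stationary however small $\eta$ is.

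Bonettini, Loris, Porta and Prato [4] carried (2) over to composite problems, and Lee and Wright [13] made the dependence on $\eta$ explicit. For suitable scalar $B_k$, the iteration bounds of [13] have order $\eta^{-1}\kappa\log(1/\varepsilon)$, $\eta^{-1}\varepsilon^{-1}$ and $\eta^{-1}\varepsilon^{-2}$ in the strongly convex, convex and nonconvex cases.

The accelerated methods of [15, 18] improve the first two bounds. However, they require subproblem accuracies that depend on $\kappa$ or $\varepsilon$, which costs a logarithmic factor. Carmon, Jambulapati, Jin and Sidford [6] remove such a factor by using randomization and a different error criterion. Chen and Wei [7] obtain acceleration for affine constraints with a fixed linear inner solver.

Lower bounds are known for exact gradients [9, 16, 17], for nonconvex quadratics with exact proximal steps [12], and for weak proximal oracles [10], which are a different relaxation. To our knowledge, the complexity of (1) under (2) has not been determined.

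We allow any deterministic method that uses Euclidean projections of accuracy (2) as a black box. Put

$$\rho=\sqrt{1-\eta},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \chi=\frac{1+\rho}{1-\rho}\in\Big[\frac1\eta,\frac4\eta\Big].$$

Here $q$ is the rate of the Peaceman–Rachford method with exact projections [11], and $\rho$ is the rate at which repeated inexact projections approach an exact one. Our main result concerns strongly convex problems of unrestricted dimension, with only projections counted. The best achievable rate is then

$$r=\frac{q+\rho}{1+q\rho}=\frac{\chi\sqrt\kappa-1}{\chi\sqrt\kappa+1}. \tag{3}$$

Thus inexactness has precisely the effect of replacing $\kappa$ by $\chi^2\kappa$. The same number $\chi$ multiplies $\kappa$ in the worst-case rate of one particular method, steepest descent with relative errors of size $\rho$ [8].

The construction behind (3) also gives the optimal orders for convex and nonconvex functions. In the nonconvex case the general algorithm of [3], with $B_k=LI$ and a small Armijo constant, is already optimal up to an absolute constant once $1/\eta$ projections are allowed.

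Section 2 describes the model and proves the lower bounds. Section 3 constructs methods that attain them for convex functions. Section 4 discusses the scope of the results.

## 2 A model of computation and its lower bounds

Norms are Euclidean, $P_\Omega$ is the exact projection, $x_*$ denotes a solution of (1), and $f_*=f(x_*)$. For $x\in\Omega$ and arbitrary $y$, define

$$D(x,y)=\tfrac12\|x-y\|^2-\tfrac12\operatorname{dist}(y,\Omega)^2=\max_{u\in\Omega}\Big\{\langle y-x,u-x\rangle-\tfrac12\|u-x\|^2\Big\}. \tag{4}$$

We call $x^+\in\Omega$ an *$\eta$-projection of $y$ from $x$* if

$$D(x^+,y)\le(1-\eta)D(x,y). \tag{5}$$

If $B_k=I/\lambda$ and $y=x_k-\lambda\nabla f(x_k)$, then $\lambda Q_k(d)=D(x_k+d,y)-D(x_k,y)$ for feasible $d$. So (5) is condition (2).

An *$\eta$-oracle* for $\Omega$ receives a pair $(x,y)$. It reports infeasibility if $x\notin\Omega$, and otherwise returns an $\eta$-projection of $y$ from $x$.

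An *$N$-call method* is a deterministic procedure that is given $\eta$, a point $x_0\in\Omega$ and a complete description of $f$. It makes at most $N$ adaptively chosen oracle calls and outputs a point $\hat x$. It has no other access to $\Omega$. Its queries need not lie in the span of earlier data, and all other computation is free.

**Theorem 2.1.** *Let $0<\mu<L$, $\eta\in(0,1]$, $R>0$, $N\ge1$ and $n=6N+5$, and let $r$ be given by (3). There is an $L$-smooth, $\mu$-strongly convex quadratic $f$ on $\mathbb R^n$ with the following property. For every $N$-call method started at $x_0=0$ there are a subspace $\Omega$ and an $\eta$-oracle for it such that $\|x_0-x_*\|=R$,*

$$\|\hat x-x_*\|^2\ge\tfrac12r^{2N}R^2,$$

*and, if $\hat x\in\Omega$,*

$$f(\hat x)-f_*\ge r^{2N}\big(f(x_0)-f_*\big)=r^{2N}\frac{2LR^2}{(\sqrt\kappa+1)^2}. \tag{6}$$

For nonconvex functions we measure stationarity by

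$$G(x)=L\,\|P_\Omega(x-\nabla f(x)/L)-x\|.$$

**Theorem 2.2.** *Let $L,\Delta>0$, $\eta\in(0,1]$, $N\ge1$ and $n=6N+2\lceil1/\eta\rceil+3$. There is an $L$-smooth quadratic $f$ on $\mathbb R^n$ with the following property. For every $N$-call method started at $x_0=0$ there are a polytope $\Omega\ni x_0$ and an $\eta$-oracle for it such that $f(x_0)-f_*\le\Delta$ and, if $\hat x\in\Omega$,*

$$G(\hat x)^2\ge\frac{L\Delta}{16(\eta N+2)}. \tag{7}$$

Both proofs rest on two lemmas. As in Nesterov's example [17], each call will reveal one coordinate. The difference is that the exact projection involves many new coordinates, whose sizes decay geometrically. The decay is chosen so that revealing only the first of them satisfies (5).

Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$, and let $S_t=\operatorname{span}\{e_0,\dots,e_{t-1}\}$, with $S_0=\{0\}$. Fix $\theta\in[0,1)$ and, with the convention $0^0=1$, define

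$$\varphi=\sqrt{1-\theta^2}\,(1,\theta,\theta^2,\dots),\qquad (Au)_j=-\theta u_j+(1-\theta^2)\sum_{i>j}\theta^{i-j-1}u_i .$$

The operator $A$ is the adjoint of the classical first-order all-pass filter, or Laguerre shift. Note that $AS_t\subset S_t$. Define $J:\ell^2\to\mathbb R\times\ell^2\times\ell^2$ and subspaces $E_t$ by

$$Ju=\Big(\frac{\langle\varphi,u\rangle}{\sqrt2},\ \frac{u+Au}2,\ \frac{u-Au}2\Big),\qquad E_t=\mathbb R\times S_t\times S_t .$$

**Lemma 2.1.** *For all $u,v\in\ell^2$,*

$$\langle u,v\rangle-\langle Au,Av\rangle=\langle\varphi,u\rangle\langle\varphi,v\rangle. \tag{8}$$

*The map $J$ is an isometry, and $Ju\in E_t$ if and only if $u\in S_t$. Every $c\in J^*E_t$ satisfies*

$$c_j=\theta^{j-t}c_t\quad\text{for all } j\ge t. \tag{9}$$

*Proof.* Let $\bar\theta=\sqrt{1-\theta^2}$ and $h_j=\bar\theta\sum_{i\ge j}\theta^{i-j}u_i$. Then

$$(Au)_j=-\theta u_j+\bar\theta h_{j+1},\qquad h_j=\bar\theta u_j+\theta h_{j+1},$$

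so $(Au)_j^2+h_j^2=u_j^2+h_{j+1}^2$. We have $h_0=\langle\varphi,u\rangle$, and $h_j\to0$ by the Cauchy–Schwarz inequality. Summing over $j$ gives (8) for $u=v$, and polarization gives the general case. Hence

$$\|Ju\|^2=\tfrac12\big(\langle\varphi,u\rangle^2+\|u\|^2+\|Au\|^2\big)=\|u\|^2 .$$

The equivalence holds because $AS_t\subset S_t$ and $u$ is the sum of the last two components of $Ju$.

Finally, the definitions show that, for $j\ge t$, the orthogonal projection of $Je_j$ onto $E_t$ is $\theta^{j-t}$ times that of $Je_t$. Since $(J^*y)_j=\langle y,Je_j\rangle$, this proves (9). □

The next lemma is a resisting oracle argument in the manner of [5, 16]. The two $\ell^2$ blocks are rotated separately, which allows $f$ to be disclosed in advance.

**Lemma 2.2.** *Let $Z\subset\ell^2$ be a subspace of finite dimension $T$ with $S_N\subset Z$ and $AZ\subset Z$. Let $C\subset Z$ be closed and convex, with $0\in C$. Assume that*

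(H) *for each $t<N$ and $c\in J^*E_t$, some $u^+\in C\cap S_{t+1}$ is an $\eta$-projection of $c$ onto $C$ from every $u\in C\cap S_t$.*

*Let $m=T+2N+1$, and run an $N$-call method from $x_0=0$ on a fixed function on $\mathbb R\times\mathbb R^m\times\mathbb R^m$. Then there are linear isometries $U_1,U_2:Z\to\mathbb R^m$ and an $\eta$-oracle for $\Omega=UJC$, where $U(\xi,p,s)=(\xi,U_1p,U_2s)$, such that $U^*\hat x\in E_N$. In particular, if $\hat x\in\Omega$ then $\hat x=UJu$ with $u\in C\cap S_N$.*

*Proof.* We may assume that exactly $N$ calls are made. Denote them by $(x^t,y^t)$, $t=0,\dots,N-1$. Extend $e_0,\dots,e_{N-1}$ to an orthonormal basis of $Z$.

On receiving call $t$, choose $U_ie_t$, for $i=1,2$, as a unit vector orthogonal to $U_ie_0,\dots,U_ie_{t-1}$ and to the $i$-th $\mathbb R^m$ block of each of $x^0,y^0,\dots,x^t,y^t$. After the output is produced, choose the images of the remaining basis vectors in the same way, also orthogonal to the corresponding block of $\hat x$. Each choice is subject to at most $T+2N$ linear conditions, so it is possible.

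Whatever the later choices are, $U^*x^t$ and $U^*y^t$ belong to $E_t$ and are determined when call $t$ is made. Likewise $U^*\hat x\in E_N$.

It remains to specify the answers. If $x^t=UJu$ with $u\in C$, then $Ju=U^*x^t\in E_t$, so $u\in S_t$. Thus $x^t\in\Omega$ if and only if $x^t\in UJ(C\cap S_t)$, which can be decided at call $t$. If this fails, report infeasibility. Otherwise put $c=J^*U^*y^t$ and return $UJu^+$, with $u^+$ given by (H). This vector is already defined, because $Ju^+\in E_{t+1}$. It is an $\eta$-projection of $y^t$ from $x^t$, because

$$\|UJv-y^t\|^2=\|v-c\|^2+\|y^t\|^2-\|c\|^2\quad\text{for all } v\in Z .$$

A repeated query receives its earlier answer. On feasible pairs that are never queried, the oracle returns the exact projection. The last assertion follows as it did for $x^t$. □

**Proof of Theorem 2.1.** Take $\theta=\rho$ and $u_*=R\sqrt{1-r^2}\,(1,r,r^2,\dots)$. Then $\|u_*\|=R$, and summing a geometric series gives

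$$Au_*=\frac{r-\rho}{1-\rho r}\,u_*=q\,u_* .$$

Let $C=Z=S_N+\mathbb Ru_*$. This subspace is invariant under $A$ and has dimension $T=N+1$, so $2m+1=6N+5$.

To verify (H), let $u^+$ be the truncation of $c$ to $S_{t+1}$. By (9), for every $u\in S_t$,

$$\|u^+-c\|^2=\sum_{j>t}c_j^2=\rho^2\sum_{j\ge t}c_j^2\le\rho^2\|u-c\|^2 .$$

Subtracting $\operatorname{dist}(c,C)^2$ on the left and $\rho^2\operatorname{dist}(c,C)^2$ on the right gives (5).

Put $K=(\sqrt L+\sqrt\mu)^2/4$ and define

$$f(\xi,p,s)=\frac{\sqrt{\mu L}}2\,\xi^2+\frac\mu2\|p\|^2+\frac L2\|s\|^2-\sqrt2\,K(1-q^2)\langle\varphi,u_*\rangle\,\xi .$$

Its Hessian has eigenvalues $\mu$, $\sqrt{\mu L}$ and $L$. Apply Lemma 2.2. By (8), the quadratic part of $f(UJu)$ is

$$\frac{\sqrt{\mu L}}4\big(\|u\|^2-\|Au\|^2\big)+\frac\mu8\|u+Au\|^2+\frac L8\|u-Au\|^2=\frac K2\|u-qAu\|^2 .$$

Again by (8), $\langle\varphi,u_*\rangle\langle\varphi,u\rangle=\langle u_*,u-qAu\rangle$. Completing the square, we obtain

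$$f(UJu)-f(UJu_*)=\frac K2\big\|u-qAu-(1-q^2)u_*\big\|^2\quad\text{for all } u\in Z. \tag{10}$$

So $x_*=UJu_*$ and $\|x_*\|=R$. Moreover,

$$f(0)-f_*=\frac K2(1-q^2)^2R^2=\frac{2LR^2}{(\sqrt\kappa+1)^2}.$$

If $\hat x\in\Omega$, then $\hat x=UJu$ with $u\in S_N$, and so $u-qAu\in S_N$. Since $\operatorname{dist}(u_*,S_N)=r^NR$, identity (10) gives (6). For arbitrary $\hat x$,

$$\|\hat x-x_*\|^2\ge\|U^*\hat x-Ju_*\|^2\ge\operatorname{dist}(Ju_*,E_N)^2=\frac{1+q^2}2\,r^{2N}R^2 .\qquad\square$$

**Corollary 2.1.** *Let $L,R>0$, $\eta\in(0,1]$ and $N\ge1$. For every $N$-call method there is an instance in $\mathbb R^{6N+5}$, with $f$ convex and $L$-smooth, $\|x_0-x_*\|=R$ and $f(x_0)-f_*\le LR^2$, on which either $\hat x\notin\Omega$ or*

$$f(\hat x)-f_*\ge\frac{LR^2}{15(1+\eta N)^2}.$$

*Proof.* Use Theorem 2.1 with $\sqrt\kappa=1+2N/\chi\le1+2\eta N$. Then $\chi\sqrt\kappa\ge2N+1$, so $r\ge N/(N+1)$ and $r^{2N}\ge\exp(-2)>2/15$. Substitute in (6). □

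**Proof of Theorem 2.2.** This time take $\theta=1-\eta$, $T=N+\lceil1/\eta\rceil$, $Z=S_T$ and $C=[0,1]^T$.

To verify (H), let $u_j^+$ be the point of $[0,1]$ nearest to $c_j$ for $j\le t$, and let $u_j^+=0$ for $j>t$. The function $\psi(b)=\max_{0\le v\le1}(bv-v^2/2)$ is convex and nonnegative, and $\psi(0)=0$. Hence $\psi(\theta b)\le\theta\psi(b)$. For the box $C$, the quantity (4) is a sum of nonnegative terms, one for each coordinate. So, by (9), for every $u\in C\cap S_t$,

$$D(u^+,c)=\sum_{j=t+1}^{T-1}\psi(c_j)\le\theta\sum_{j=t}^{T-1}\psi(c_j)\le(1-\eta)D(u,c).$$

Assume first that $L=1$ and $\Delta=T/2$. For $x=(\xi,p,s)$ define

$$f(x)=\frac{\|s\|^2-\|p\|^2-\theta\|x\|^2}{2(1+\theta)}-\frac{\xi}{\sqrt{2(1-\theta^2)}} .$$

The eigenvalues of its Hessian lie in $[-1,1]$. Apply Lemma 2.2. At $x=UJu$ we have $\|s\|^2-\|p\|^2=-\langle u,Au\rangle$. Therefore

$$f(UJu)=-\frac12\sum_{j<T}b_ju_j,\qquad b_j=\theta^j+\eta\sum_{i<j}\theta^{j-i-1}u_i .$$

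Observe that $b_0=1$ and $b_{j+1}=(1-\eta)b_j+\eta u_j$. For $u\in C$ this gives $b_j\in[0,1]$, and hence $f(0)-f_*\le T/2$.

On $C$, the partial derivative of $f(UJu)$ with respect to $u_j$ is at most $-b_j/2$. Since $UJ$ is an isometry on $Z$, the projected gradient can be computed in the coordinates $u$. Thus

$$G(UJu)^2\ge\frac14\sum_{j<T}\pi_j^2,\qquad \pi_j=\min\{1-u_j,\ b_j\}. \tag{11}$$

Let $\Phi(b)=\int_0^b\min\{v,1-v\}\,dv$ for $b\in[0,1]$. We claim that

$$\Phi(b_j)-\Phi(b_{j+1})\le\eta\,\pi_j^2. \tag{12}$$

If $u_j\ge b_j$, the left-hand side is not positive. Otherwise $u_j\le b_{j+1}\le b_j$. Then the integrand is at most $\pi_j$ on $[b_{j+1},b_j]$, and this interval has length $\eta(b_j-u_j)\le\eta\pi_j$. This proves (12).

If $\hat x\in\Omega$, then $\hat x=UJu$ with $u_j=0$ for $j\ge N$. Hence $b_T\le(1-\eta)^{\lceil1/\eta\rceil}<1/2$, and $\Phi(b_0)-\Phi(b_T)\ge\frac14-\frac18$. Summing (12) and using (11), we get $G(\hat x)^2\ge1/(32\eta)$.

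For general $L$ and $\Delta$, replace $C$ by $aC$ and $f$ by $La^2f(\cdot/a)$, where $a^2=2\Delta/(LT)$. Condition (H) is preserved, and $G$ is multiplied by $La$. So $G(\hat x)^2\ge L\Delta/(16\eta T)$. Since $\eta T\le\eta N+2$, this gives (7). □

**Remarks**

1. Theorem 2.2 is matched by a standard estimate (compare [13]). Take $B_k=LI$ in (2) and $x_{k+1}=x_k+d_k$. Then
$$f(x_k)-f(x_{k+1})\ge-Q_k(d_k)\ge\frac{\eta\,G(x_k)^2}{2L}.$$
So the index $k<N$ with the smallest $|Q_k(d_k)|$ satisfies $G(x_k)^2\le2L\Delta/(\eta N)$. By [13, Corollary 1], $\nabla f(x_k)^Td_k\le-L\|d_k\|^2/(1+\rho)$, whence $Q_k(d_k)\le\frac{1-\rho}2\nabla f(x_k)^Td_k$. The line search of [3, Algorithm 2.1] therefore accepts these unit steps whenever its Armijo constant is at most $(1-\rho)/2$. For exact proximal steps the order $\varepsilon^{-2}$ is shown to be optimal in [12]. What Theorem 2.2 adds is the factor $1/\eta$.

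2. The lower bounds extend to variable metrics. Let $\eta<1$, and suppose that a method may request directions satisfying (2) for positive definite matrices $B_k$ of condition number at most $\Lambda$. Apply the iteration of Remark 1 to the subproblem itself, with $\|B_k\|$ in place of $L$. Comparing with the point at a fraction $1/\Lambda$ of the way to its minimizer shows that each step multiplies its optimality gap by at most $1-\eta/\Lambda$. One request can thus be answered with
$$\nu=\Big\lceil\frac\Lambda\eta\log\frac1{1-\eta}\Big\rceil$$
Euclidean calls, and our lower bounds hold with $\nu N$ in place of $N$. For $\eta\le1/2$ we have $\nu\le\lceil2\Lambda\rceil$.

## 3 Attaining the lower bounds

Unless otherwise stated, $0<\eta<1$ in this section. An exact projection $x^+=P_\Omega(a)$ satisfies $\langle x^+-a,x^+-u\rangle\le0$ for all $u\in\Omega$, whereas an $\eta$-projection need not. We recover a weighted cumulative form of this inequality by sending the oracle a corrected point instead of the intended target $a$.

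**Algorithm 3.1: Corrected inexact projections**

Let $x_0\in\Omega$ and a number $r\in(\rho,1)$ be given. Put $z_0=x_0$ and

$$\alpha=\frac{\eta}{1-\rho r}>1,\qquad \beta=\frac\rho r<1,\qquad \omega=\frac\beta\alpha<1 .$$

Iteration $k$ receives an arbitrary target $a_k\in\mathbb R^n$.

**Step 1.** *Call the oracle*

Set $y_k=z_k+(a_k-z_k)/\alpha$, and let $x_{k+1}$ be an $\eta$-projection of $y_k$ from $x_k$.

**Step 2.** *Update the correction*

$$z_{k+1}=x_{k+1}+\frac1\beta\big(\rho r\,z_k+(1-\rho r)a_k-x_{k+1}\big).$$

**Lemma 3.1.** *For all $k\ge0$,*

$$D(x_{k+1},z_{k+1})\le r^2\big(D(x_k,z_k)+\langle y_k-z_k,x_{k+1}-x_k\rangle\big).$$

*Proof.* Here and in the proofs below, we drop the index $k$ and mark the index $k+1$ by a prime. The first expression in (4) gives

$$D(x',z)=D(x,z)+D(x',y)-D(x,y)+\langle y-z,x'-x\rangle .$$

The second shows that $D(x',\cdot)$ is convex. Let $\bar y=\rho^2z+\eta y=\rho rz+(1-\rho r)a$. Then

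$$\begin{aligned}D(x',\bar y)&\le\rho^2D(x',z)+\eta D(x',y)\\&=\rho^2\big(D(x,z)+\langle y-z,x'-x\rangle\big)+\big[D(x',y)-\rho^2D(x,y)\big].\end{aligned}$$

The term in square brackets is not positive, by (5).

Next, $z'-x'=(\bar y-x')/\beta$. For $u\in\Omega$, the point $v=x'+\beta(u-x')$ lies in $\Omega$, and

$$\langle z'-x',u-x'\rangle-\tfrac12\|u-x'\|^2=\beta^{-2}\Big(\langle\bar y-x',v-x'\rangle-\tfrac12\|v-x'\|^2\Big).$$

Hence $D(x',z')\le\beta^{-2}D(x',\bar y)$. Since $\rho/\beta=r$, the result follows. □

**Lemma 3.2.** *Fix $u\in\Omega$ and define*

$$\Gamma_k=\alpha\beta D(x_k,z_k)+\beta\langle z_k-x_k,x_k-u\rangle .$$

*Then $\Gamma_0=0$ and, for all $k\ge0$,*

$$\Gamma_k\ge-\frac\omega2\|x_k-u\|^2, \tag{13}$$

$$\Gamma_{k+1}+\langle x_{k+1}-a_k,x_{k+1}-u\rangle\le r^2\Gamma_k+\rho r\langle x_k-a_k,x_k-u\rangle. \tag{14}$$

*Proof.* Since $z_0=x_0$, we have $\Gamma_0=0$. To obtain (13), test the maximum in (4) at the feasible point $x_k+(u-x_k)/\alpha$.

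By Step 2, $\beta(z'-x')=a-x'+\rho r(z-a)$. So the left-hand side of (14) equals

$$\alpha\beta D(x',z')+\rho r\langle z-a,x'-u\rangle .$$

We have $\alpha(y-z)=a-z$ and $\beta r^2=\rho r$. By Lemma 3.1, the last expression is therefore at most

$$r^2\alpha\beta D(x,z)+\rho r\langle z-a,x-u\rangle,$$

which equals the right-hand side of (14). □

In the next two algorithms $f$ is $\mu$-strongly convex, $0<\mu<L$, and

$$\lambda=1/\sqrt{\mu L},\qquad \Delta=f(x_0)-f_* .$$

Lemma 3.2 will always be used with $u=x_*$.

**Algorithm 3.2: Corrected Peaceman–Rachford method**

Let $r$ be given by (3), and put $a_{-1}=x_0-\lambda\nabla f(x_0)$. For $k=0,1,\dots$, perform the following steps.

**Step 1.** *Solve an unconstrained problem*

Find $w_k$ such that

$$(q+\rho)\lambda\nabla f(w_k)+(q-\rho)w_k=2q\,x_k-(q+\rho)a_{k-1}. \tag{15}$$

**Step 2.** *Project*

Set $a_k=\rho r\,a_{k-1}+(1-\rho r)(w_k-\lambda\nabla f(w_k))$, and obtain $x_{k+1}$ from iteration $k$ of Algorithm 3.1.

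Equation (15) is the optimality condition of a strongly convex function with modulus

$$(q+\rho)\frac{1-q}{1+q}+q-\rho=\frac{2q(1-\rho)}{1+q}>0 .$$

So $w_k$ exists, is unique, and is computed without the oracle. For least-squares objectives, such as the one tested in [3], (15) is a linear system with a fixed matrix.

**Theorem 3.1.** *Let $0<\eta<1$, let $\Omega$ be closed and convex, and let $f$ be $L$-smooth and $\mu$-strongly convex, with $0<\mu<L$. Whatever $\eta$-projections are returned, the iterates $x_k$ of Algorithm 3.2 are feasible and satisfy*

$$f(x_k)-f_*\le\frac{3\kappa(q+\rho)^2}{q\rho}\,r^{2k}\Delta .$$

*Proof.* We combine (14) with a quadratic inequality for $\nabla f$, in the spirit of [14]. By (3),

$$r-\rho=q(1-\rho r),\qquad \alpha=1+q\rho,\qquad \omega=\frac\rho{q+\rho},\qquad \frac{r\eta}{r-\rho}=\frac1{1-\omega}. \tag{16}$$

Let $g_*=\nabla f(x_*)$ and define

$$X_k=x_k-x_*,\qquad \sigma_k=a_{k-1}-x_*+\lambda g_*,\qquad s_k=\lambda\langle g_*,X_k\rangle .$$

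The optimality of $x_*$ gives $s_k\ge0$. Put

$$\Theta_k=\Gamma_k+\langle x_k-a_{k-1},X_k\rangle=\Gamma_k+\|X_k\|^2-\langle\sigma_k,X_k\rangle+s_k .$$

Let $h=(r\sigma-\rho\sigma')/(r-\rho)=(\sigma-\beta\sigma')/(1-\beta)$. Inequality (14) gives

$$\begin{aligned}\Theta'&\le r^2\big[\Gamma+\beta(\|X\|^2-\langle\sigma',X\rangle+s)\big]\\&=r^2\Theta+r(r-\rho)\big(\langle h-X,X\rangle-s\big).\end{aligned} \tag{17}$$

Write $W=w_k-x_*$, $Y=\nabla f(w_k)-g_*$, $p=W-\lambda Y$ and $b=W+\lambda Y$. By [17, Theorem 2.1.12],

$$(\mu+L)\langle W,Y\rangle\ge\mu L\|W\|^2+\|Y\|^2,$$

which is equivalent to $\|p\|\le q\|b\|$.

Step 2 says that $\sigma'=\rho r\sigma+(1-\rho r)p$. By (16), it follows that

$$h=\sigma-\frac\rho q(p-\sigma),\qquad \frac pq=\frac{\sigma'-\rho r\sigma}{r-\rho}.$$

Equation (15) can be written as $qb-\rho p=2qX-(q+\rho)\sigma$, that is, $b=2X-h$. Therefore

$$\begin{aligned}4\langle h-X,X\rangle&=\|h\|^2-\|b\|^2\le\|h\|^2-\|p/q\|^2\\&=\frac{\|r\sigma-\rho\sigma'\|^2-\|\sigma'-\rho r\sigma\|^2}{(r-\rho)^2}=\frac{\eta\,(r^2\|\sigma\|^2-\|\sigma'\|^2)}{(r-\rho)^2}.\end{aligned}$$

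Insert this in (17), and use (16) and $s\ge0$. We find that

$$V_k=\Theta_k+\frac{\|\sigma_k\|^2}{4(1-\omega)}\qquad\text{satisfies}\qquad V_{k+1}\le r^2V_k. \tag{18}$$

By (13) and the inequality $\langle\sigma,X\rangle\le(1-\omega)\|X\|^2+\|\sigma\|^2/(4(1-\omega))$, we have $V_k\ge\frac\omega2\|X_k\|^2+s_k$. Since $1/\lambda\le L$,

$$f(x_k)-f_*\le\frac{s_k}\lambda+\frac L2\|X_k\|^2\le\frac L\omega V_k. \tag{19}$$

It remains to bound $V_0$. Let $H=\nabla f(x_0)-g_*$ and $B=\Delta-\langle g_*,X_0\rangle\in[0,\Delta]$. Strong convexity gives $\|X_0\|^2\le2B/\mu$. Convexity and smoothness give $\|H\|^2\le2LB$ [17, Theorem 2.1.5], that is, $\|\lambda H\|^2\le2B/\mu$. Also $\langle H,X_0\rangle\ge0$ and $\lambda\le1/\mu$. Thus

$$\Theta_0=\lambda(\Delta-B)+\langle\lambda H,X_0\rangle\le\frac{2\Delta}\mu,\qquad \|\sigma_0\|^2=\|X_0-\lambda H\|^2\le\frac{4\Delta}\mu .$$

So $V_0\le3\Delta/(\mu(1-\omega))$. The theorem follows from (18), (19) and $\omega(1-\omega)=q\rho/(q+\rho)^2$. □

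We can now state the exact rate. Let $\mathcal E_N$ be the infimum, over $N$-call methods, of the worst value of

$$\frac{f(\hat x)-f_*}{f(x_0)-f_*}.$$

The worst case is taken over all dimensions, $L$-smooth $\mu$-strongly convex functions, closed convex sets, nonoptimal $x_0\in\Omega$ and $\eta$-oracles. An infeasible output counts as $+\infty$.

**Corollary 3.1.** *For $0<\mu<L$ and $\eta\in(0,1]$,*

$$\lim_{N\to\infty}\mathcal E_N^{1/(2N)}=\frac{q+\rho}{1+q\rho}.$$

*Proof.* For $\eta<1$, combine Theorems 2.1 and 3.1. For $\eta=1$, Theorem 2.1 still applies. An exact projection is an $\eta'$-projection for every $\eta'<1$, so the upper bound follows on letting $\eta'\to1$. □

The unconstrained solve (15) can be avoided. We apply the same correction to an accelerated gradient method of the type studied in [2, 17].

**Algorithm 3.3: Corrected accelerated gradient method**

Let $\delta=1/\sqrt\kappa$ and assume that $\rho+\delta\le1$. In place of (3), let $r\in(\rho,1)$ solve $1-r^2=\delta(1-\rho r)$. Put $\tau=1-r^2$ and $v_0=x_0$. For $k=0,1,\dots$, perform the following steps.

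**Step 1.** *Evaluate one gradient*

$$w_k=\frac{r^2v_k+(\tau-\delta^2)x_k}{1-\delta^2},\qquad c_k=(1-\delta)x_k+\delta w_k,\qquad a_k=c_k-\lambda\nabla f(w_k).$$

**Step 2.** *Project and average*

Obtain $x_{k+1}$ from iteration $k$ of Algorithm 3.1, and set

$$v_{k+1}=r^2v_k+\delta(x_{k+1}-\rho r\,x_k).$$

The number $r$ exists because $1-r^2-\delta(1-\rho r)$ is positive at $r=\rho$ and negative at $r=1$. Note also that $\tau\ge\delta(1-\rho)\ge\delta^2$.

**Theorem 3.2.** *Assume the hypotheses of Theorem 3.1 and $\rho+1/\sqrt\kappa\le1$. Then the points $v_k$ and $w_k$ of Algorithm 3.3 are feasible, and*

$$f(v_k)-f_*\le2\Big(1-\frac{1-\rho}{\sqrt\kappa}\Big)^k\Delta .$$

*Proof.* Write $v_k=\delta x_k+(1-\delta)\bar v_k$. Then $\bar v_0=x_0$ and

$$(1-\delta)\bar v_{k+1}=r^2(1-\delta)\bar v_k+\delta r(r-\rho)x_k .$$

The coefficients on the right are nonnegative and add up to $1-\delta$. By induction $\bar v_k\in\Omega$. Hence $v_k$ and $w_k$ are convex combinations of feasible points.

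Let $X=x-x_*$, $C=c-x_*$ and $g=\nabla f(w)$. The definitions give

$$v'-w=\delta(X'-C),\qquad v'=r^2v+\tau x_*+\delta(X'-\rho rX).$$

Use smoothness between $w$ and $v'$, convexity between $w$ and $v$, and strong convexity between $w$ and $x_*$. Since $L\delta^2=\mu$, we obtain

$$f(v')-f_*\le r^2(f(v)-f_*)-\frac{\tau\mu}2\|w-x_*\|^2+\delta\langle g,X'-\rho rX\rangle+\frac\mu2\|X'-C\|^2 .$$

Since $\lambda=\delta/\mu$, inequality (14) reads

$$\Gamma'-r^2\Gamma\le-\|X'\|^2+\rho r\|X\|^2+\Big\langle C-\frac\delta\mu g,\ X'-\rho rX\Big\rangle .$$

Define $V_k=(f(v_k)-f_*)/\mu+\Gamma_k+\frac12\|X_k\|^2$. Divide the first inequality by $\mu$ and add the second. In $V'-r^2V$, all terms containing $g$ or $X'$ cancel, leaving

$$V'-r^2V\le-\frac\tau2\|w-x_*\|^2+\frac12\|C\|^2-\rho r\langle C,X\rangle+\Big(\rho r-\frac{r^2}2\Big)\|X\|^2 .$$

Substitute $w-x_*=X+(w-x)$ and $C=X+\delta(w-x)$. Because $\tau=1-r^2=\delta(1-\rho r)$, the right-hand side equals $\frac12(\delta^2-\tau)\|w-x\|^2\le0$.

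So $V_k\le(1-\tau)^kV_0$. By (13), $V_k\ge(f(v_k)-f_*)/\mu$. By strong convexity, $V_0\le2\Delta/\mu$. The bound follows from $\tau\ge\delta(1-\rho)$. □

**Corollary 3.2.** *Let $\eta\in(0,1]$ and let $f$ be convex and $L$-smooth. A feasible point with $f-f_*\le\varepsilon$ can be found with $M$ gradient evaluations and $\lceil2/\eta\rceil M$ oracle calls in each of the following cases, provided the constants involved are known.*

(a) *$f$ is $\mu$-strongly convex, $\varepsilon\le\Delta$, and $M=\lceil4\sqrt\kappa\log(2\Delta/\varepsilon)\rceil$.*

(b) *$\|x_0-x_*\|\le R$, $f(x_0)-f_*\le LR^2$, $\varepsilon\le LR^2$, and $M=O(\sqrt{LR^2/\varepsilon})$, with an absolute constant.*

*Proof.* Make $\lceil2/\eta\rceil$ consecutive calls with the same $y$, each from the previous answer. This multiplies $D$ by at most $\exp(-2)<1/4$, so it produces a $\frac34$-projection. Theorem 3.2, with $\rho=1/2$ and with $4L$ in place of $L$, gives (a).

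For (b) we use the reduction of Allen-Zhu and Hazan [1]. Let $\mu_j=2^{-j}L$ and $f_j=f+\frac{\mu_j}2\|\cdot-x_0\|^2$. Stage $j$ starts at $u^j$, with $u^0=x_0$, and uses (a) to divide the gap $\Delta_j=f_j(u^j)-\min_\Omega f_j$ by four. This takes $O(2^{j/2})$ gradients.

The minimizer of each $f_j$ on $\Omega$ is within distance $R$ of $x_0$. Hence

$$\Delta_{j+1}\le\tfrac14\Delta_j+\tfrac12(\mu_j-\mu_{j+1})R^2 .$$

By induction $\Delta_j\le\mu_jR^2$, and so $f(u^j)-f_*\le\frac32\mu_jR^2$. Stop when this bound is at most $\varepsilon$, and sum the geometric series of costs. □

By Corollary 2.1, the number of calls in (b) is optimal up to an absolute constant when $\varepsilon\le LR^2/60$.

## 4 Final remarks

The fixed accuracy (2) is compatible with acceleration, but a factor of order $1/\eta$ in the number of projections cannot be avoided. This holds even if the objective is a quadratic known in advance. In the strongly convex case the loss is given exactly by (3).

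The lower bounds concern deterministic methods, in a dimension that grows with the number of calls. They treat the inner solver as a black box, so they do not cover methods that also use a description of $\Omega$ or the increments of Dykstra's algorithm. The hard feasible sets have empty interior. This is permitted by the general algorithm of [3], though not by its implementation with Dykstra's algorithm.

Corollary 3.1 identifies the asymptotic rate. For finite $N$ and $\eta<1$, our bounds differ by the factor $3\kappa(q+\rho)^2/(q\rho)$, which depends on neither $N$ nor $n$. We have not determined the exact rate when only one gradient is allowed per projection. Theorems 2.1 and 3.2 bound it from both sides.
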